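\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\begin{document}

\title{\large\bf The Minimal Number of Experimental Settings\\
for Multinomial Logistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest number $k^*$ of distinct experimental settings that
makes the Fisher information matrix positive definite in a multinomial
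logistic model with $J$ categories and partial proportional odds. We show that
the lower bound of Bu, Majumdar and Yang can be too small by a factor
approaching two. We replace it by a number $\kappa$ and prove that
$\kappa\le k^*\le\kappa+(J-2)/2$ for all analytic predictors on a design space
with nonempty interior. When the predictors are monomials, we give an explicit
formula for $\kappa$. We obtain the exact value $k^*=\lceil\kappa\rceil$ for
all analytic models with three categories, and for a wide class of models with
any number of categories. We also construct, for every $J\ge3$, models with a
single factor that attain the upper bound, so the constant $(J-2)/2$ cannot be
reduced.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many experiments with a categorical response, setting up a new experimental
condition costs much more than adding a unit to an existing one. In the study
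of house flies discussed by Zocchi and Atkinson (1999), for instance, each
additional dose requires another run of a radiation device (Huang et al.,
2024). It is therefore useful to know the smallest number $k^*$ of distinct
settings at which the Fisher information matrix can be positive definite.

For a binary response, $k^*$ equals the number $p$ of parameters. For $J\ge3$
categories it can be smaller. Yang, Tong and Mandal (2017) determined it for
cumulative link models with proportional odds. Bu, Majumdar and Yang (2020)
treated baseline-category, cumulative, adjacent-categories and
continuation-ratio logits under partial proportional odds ({\it ppo}). Their
Theorem~3.3 characterizes positive definiteness by rank conditions on the
design and gives
\begin{equation}\label{eq:kmin}
k^*\ \ge\ k_{\min}=\max\{p_1,\ldots,p_{J-1},\,p_c+p_H\}.
\end{equation}
Here $p_j$ counts the predictors of category $j$, $p_c$ counts the predictors
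with a common coefficient, and $p_H$ is the dimension of the part shared by
all the category-specific predictor spaces. The bound is attained when all
categories use the same predictors. The value of $k^*$ in general is left open
in their Section~5.6.

Later work has covered other link functions and model structures (Ai, Ye and
Yu, 2023; Wang, Tong and Yang, 2025; Dang, Yu and Sun, to appear), as well as
algorithms that return designs with few settings (Huang et al., 2024). To our
knowledge, it does not determine $k^*$ for general {\it ppo} models in which
the predictors differ across categories.

The aim of this paper is to locate $k^*$ for such models. We define a number
$\kappa\ge k_{\min}$ that depends only on the predictors, and prove that
\begin{equation}\label{eq:main}
\kappa\ \le\ k^*\ \le\ \kappa+\frac{J-2}{2}
\end{equation}
whenever the predictors are analytic and the factors are continuous. Three
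further findings accompany this result: (i) for monomial predictors, $\kappa$
is found by counting shared terms; (ii) $k^*=\lceil\kappa\rceil$ if $J=3$, and
for every $J$ under a condition that can be read off the model formula; (iii)
the upper bound is attained for every $J$. In particular, from four categories
onward, counting equations and unknowns on all subspaces of the parameter
space no longer determines $k^*$.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:bounds} states
a refined form of \eqref{eq:main}, and Section~\ref{sec:formula} evaluates it.
Section~\ref{sec:minimal} describes models at the two ends of the range, and
Section~\ref{sec:discussion} discusses consequences and open cases. Our
arguments use ideas from secant varieties and from coding theory, which are
credited in the remarks after the theorems. The proofs of the theorems are in
the Appendix.

\section{Multinomial Logistic Model and Its Nonsingular Designs}\label{sec:model}

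In this section we fix the notation and recall the criterion for positive
definiteness. At a setting $\bx\in\R^d$, the $j$th logit, of any of the four
types above, is
\begin{equation}\label{eq:model}
\eta_j(\bx)=\bh_j^T(\bx)\boldsymbol\beta_j+\bh_c^T(\bx)\boldsymbol\zeta,
\qquad j=1,\ldots,J-1,
\end{equation}
where $\bh_j$ and $\bh_c$ are known vectors of $p_j$ and $p_c$ functions, and
$p=p_1+\cdots+p_{J-1}+p_c\ge1$. The design space $\mathcal X$ is a set of
settings at which all category probabilities are positive under the assumed
parameter value. A design $\xi=(\bx_1,\ldots,\bx_m)$ places $n_i>0$ units at
$\bx_i\in\mathcal X$. We call it {\it nonsingular} if its Fisher information
matrix $\mathbf F$ is positive definite.

It is convenient to treat the common predictors as a $J$th list. Put
$\bh_J=\bh_c$ and $p_J=p_c$, and let $V_j$ be the space of functions spanned
by the components of $\bh_j$. We assume the following throughout.
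\begin{itemize}
\item[(A1)] The predictors are real analytic on a connected open set
$\Omega\supseteq\mathcal X$, and $\mathcal X$ has nonempty interior.
\item[(A2)] The components of each $\bh_j$ are linearly independent, and
$V_1\cap\cdots\cap V_J=\{0\}$.
\end{itemize}
Setting $f_j=\bh_j^T\boldsymbol\beta_j$ for $j<J$ and
$f_J=-\bh_c^T\boldsymbol\zeta$ identifies $\R^p$ with the space
$V=V_1\times\cdots\times V_J$ of vectors $\bff=(f_1,\ldots,f_J)^T$. The model
matrix at $\bx$ becomes the linear map
\[
\bX(\bx)\bff=\bigl(f_1(\bx)-f_J(\bx),\ldots,f_{J-1}(\bx)-f_J(\bx)\bigr)^T.
\]
For $\xi\in\Omega^m$, let $\bH_j=(\bh_j(\bx_1),\ldots,\bh_j(\bx_m))$ and
\[
K(\xi)=\{\bff\in V: f_1(\bx_i)=\cdots=f_J(\bx_i),\ i=1,\ldots,m\}.
\]
This is the null space of $\bH^T$ in the factorization
$\mathbf F=\bH\mathbf U\bH^T$ of Bu et al.\ (2020). Their Theorems~3.2 and~3.3
give the following criterion, in which $\mathcal M$ denotes column space.

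\begin{lemma}\label{lem:criterion}
For a design $\xi$, the following are equivalent: {\rm(i)} $\xi$ is
nonsingular; {\rm(ii)} $K(\xi)=\{0\}$; {\rm(iii)} $\bH_j$ has rank $p_j$ for
$j=1,\ldots,J$, and $\bigcap_{j=1}^J\mathcal M(\bH_j^T)=\{0\}$.
\end{lemma}

Thus (A2) is necessary for a nonsingular design to exist. Given (A1), it is
also sufficient. Indeed, no nonzero $\bff$ has $f_1=\cdots=f_J$ on all of
$\mathcal X$, so settings can be added until $K(\xi)=\{0\}$.

In Bu et al.\ (2020), $p_H=\dim\bigcap_{j<J}\mathcal M(\bH_j^T)$ depends on
the design. To have a bound that depends only on the model, we use its least
value over nonsingular designs, $p_H=\dim\bigcap_{j<J}V_j$, in
\eqref{eq:kmin}.

\begin{example}\label{ex:three}
Let $J=3$, $t\ge1$, $\bh_1=(1,x_1,\ldots,x_t)^T$ and
$\bh_2=(1,x_{t+1},\ldots,x_{2t})^T$. Model~I has
$\bh_c=(x_{2t+1},\ldots,x_{3t})^T$, and Model~II has
$\bh_c=(x_1,\ldots,x_t)^T$. Both have $k_{\min}=t+1$. We will see in
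Section~\ref{sec:formula} that neither has a nonsingular design of that size.
\hfill$\Box$
\end{example}

\section{Bounds on the Number of Experimental Settings}\label{sec:bounds}

One setting supplies $J-1$ linear equations on $V$, but it may supply fewer on
a subspace. For a linear subspace $T\subseteq V$, put
$\rho(T)=\max_{\bx\in\Omega}\dim\bX(\bx)T$, and define
\begin{equation}\label{eq:Nq}
N_q=\max\{\dim T:\rho(T)\le q\},\qquad
\kappa=\max_{1\le q\le J-1}\frac{N_q}{q}.
\end{equation}
Clearly $N_{J-1}=p$. Also $N_1\ge k_{\min}$. To see this, take for $T$ the
vectors whose components other than $f_j$ vanish, or those with
$f_1=\cdots=f_{J-1}$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} under {\rm(A1)} and {\rm(A2)}. Then
\begin{equation}\label{eq:refined}
\max_{1\le q\le J-1}\frac{N_q}{q}\ \le\ k^*\ \le\
\max_{1\le q\le J-1}\left\{\frac{N_q}{q}+\frac{q-1}{2}\right\}.
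\end{equation}
In particular, $\kappa\le k^*\le\kappa+(J-2)/2$. For every $m\ge k^*$, almost
every design in $\mathcal X^m$ is nonsingular.
\end{theorem}

Since $k^*$ and the $N_q$ are integers, the terms with $q\le2$ on the two
sides of \eqref{eq:refined} agree after rounding. So does the term with $q=3$,
unless $3$ divides $N_3$. This gives the next corollary.

\begin{corollary}\label{cor:three}
If $J=3$, then $k^*=\lceil\kappa\rceil=\max\{N_1,\lceil p/2\rceil\}$. If
$J=4$, then $k^*=\lceil\kappa\rceil$, except possibly when $\kappa$ is an
integer equal to $p/3$. In that case $k^*\in\{\kappa,\kappa+1\}$.
\end{corollary}

\begin{remark}
The upper bound rests on the stationarity argument for sums of general
subspaces, due to \AA dlandsvik (1987) and Nenashev (2017) and generalized by
Blomenhofer and Casarotti (2023). The last paper treats invariant families of
$N$-dimensional subspaces of an irreducible group module, and obtains an
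additive error of $N-1$. Here no group is assumed to act. Its role is taken by
the maximum over subspaces in \eqref{eq:Nq}, and the error for $N=J-1$ is
$(N-1)/2$.
\end{remark}

\section{Explicit Form of the Bounds}\label{sec:formula}

The definition of $N_q$ involves all subspaces of $V$. In this section we
reduce it to a finite count.

Let $g_1,g_2,\ldots$ be the distinct functions among the components of
$\bh_1,\ldots,\bh_J$. We call them {\it terms}, and often refer to $g_a$ by its
index $a$. The model is {\it ordered} if the terms can be numbered so that,
along some sequence $\bz_t\in\Omega$ on which none of them vanishes,
\begin{equation}\label{eq:ordered}
g_a(\bz_t)/g_b(\bz_t)\longrightarrow0\qquad\text{whenever }a<b.
\end{equation}
The sequence need not lie in $\mathcal X$. Every model whose terms are
monomials is ordered: take $\bz_t=(t^{\gamma_1},\ldots,t^{\gamma_d})^T$, where
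$\boldsymbol\gamma$ has distinct inner products with the exponent vectors.
Real exponents are allowed when the factors are positive.

Let the {\it list} $A_j$ be the set of terms in $\bh_j$. For a nonempty
$B\subseteq\{1,\ldots,J\}$, write
\[
A_B=\bigcap_{j\in B}A_j,\qquad p_B=|A_B|.
\]
By \eqref{eq:ordered} the terms are linearly independent, so
$p_B=\dim\bigcap_{j\in B}V_j$.

\begin{theorem}\label{thm:formula}
For an ordered model and $1\le q\le J-1$,
\[
N_q=\max_{|\mathcal P|=q+1}\ \sum_{B\in\mathcal P}p_B,
\qquad\text{and hence}\qquad
\kappa=\max_{|\mathcal P|\ge2}\ \frac{\sum_{B\in\mathcal P}p_B}{|\mathcal P|-1},
\]
where $\mathcal P$ runs over the partitions of $\{1,\ldots,J\}$ and
$|\mathcal P|$ is the number of blocks.
\end{theorem}

For an ordered model with three categories, Corollary~\ref{cor:three} now
reads
\begin{equation}\label{eq:J3}
k^*=\max\bigl\{p_1+p_{\{2,3\}},\ p_2+p_{\{1,3\}},\ p_c+p_H,\
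\lceil p/2\rceil\bigr\}.
\end{equation}

\medskip\noindent
{\bf Example~\ref{ex:three}.} ({\it continued})\quad
By \eqref{eq:J3}, $k^*=\lceil3t/2\rceil+1$ for Model~I and $k^*=2t+1$ for
Model~II. In Model~II the ratio $k^*/k_{\min}$ tends to $2$. This gap does not
come from our convention for $p_H$. Considering the vectors with $f_1=f_3$
shows that $1,x_1,\ldots,x_{2t}$ are linearly independent on every nonsingular
design, so every such design has $p_H=1$.
\hfill$\Box$

\begin{remark}
Partitions arise in the same way in the formula of Brakensiek, Gopi and Makam
(2023) for intersections of spans of generic vectors, and in the earlier
theorem of Lov\'asz (1977) on generic hyperplane sections. In our proof a
partition is extracted from a flag of subspaces, a device also used by Chen
and Zhang (2025) in list decoding.
\end{remark}

\begin{remark}
Theorem~\ref{thm:formula} can fail for models that are not ordered. Let $U$ be
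the space of polynomials in $x_1$ of degree less than $t$, and take
$V_1=x_2(1+x_2)U$, $V_2=(1+x_2)U$ and $V_3=x_2U$. Every partition into two
blocks gives the value $t$. However, the vectors
$(x_2(1+x_2)u,\,(1+x_2)u',\,x_2(u+u'))^T$ with $u,u'\in U$ all satisfy
$(f_1-f_3)+x_2(f_2-f_3)=0$. Hence $N_1\ge2t$.
\end{remark}

\section{Minimally Supported Designs}\label{sec:minimal}

We now ask where $k^*$ lies in the range \eqref{eq:main} when $J$ is
arbitrary.

\subsection{Models attaining the lower bound}

The following conditions refer to all $J$ lists, including that of $\bh_c$.

\begin{theorem}\label{thm:exact}
Suppose that the model is ordered, and that each term $g_a$ satisfies at least
one of the following:
\begin{itemize}
\item[\rm(a)] at most one list contains $a$;
\item[\rm(b)] at most one list both omits $a$ and contains an index larger
than $a$;
\item[\rm(c)] $g_a$ depends on a factor on which no other term depends.
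\end{itemize}
Then $k^*=\lceil\kappa\rceil$.
\end{theorem}

Condition (b) holds for any term present in all of $\bh_1,\ldots,\bh_{J-1}$,
such as the intercept. The theorem therefore covers main-effects models with
intercepts, with an arbitrary selection of factors in each list. It also
allows interactions and higher powers, as in the following case.

\begin{corollary}\label{cor:simple}
Let $J\ge3$ and let the terms be monomials. Suppose that each term occurs
either in exactly one of $\bh_1,\ldots,\bh_{J-1},\bh_c$, or in all of
$\bh_1,\ldots,\bh_{J-1}$. Then
\[
k^*=\max\left\{k_{\min},\ \left\lceil\frac{p}{J-1}\right\rceil\right\}.
\]
\end{corollary}

\begin{remark}
In a main-effects model the columns of factor levels vary independently, and
that case of Theorem~\ref{thm:exact} can also be deduced from the formula of
Brakensiek et al.\ (2023). Their formula does not apply to powers and
interactions, whose columns are functions of one another. The next subsection
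shows that it can then fail.
\end{remark}

\subsection{Models attaining the upper bound}

We begin with four categories, the first case not settled by
Corollary~\ref{cor:three}.

\begin{example}\label{ex:four}
Let $J=4$, $d=1$, and
\[
\bh_1=(1,x,x^4)^T,\quad \bh_2=(x,x^3,x^5)^T,\quad
\bh_3=(x^2,x^5,x^6)^T,\quad \bh_c=(x^2,x^3,x^4)^T.
\]
Theorem~\ref{thm:formula} gives $(N_1,N_2,N_3)=(3,7,12)$, so $\kappa=4$. Given
four positive settings, put $w(x)=\prod_{i=1}^4(x-x_i)=\sum_i w_ix^i$ and
$y=w_1w_2x^2+w_1w_3x^3+w_2w_3x^4$. Then
\[
\bff=(w_1w-y,\ w_2xw-y,\ w_3x^2w-y,\ -y)^T
\]
is a nonzero element of $V$ whose components agree at the four settings. The
determinant of the $12\times12$ matrix $\bH$ thus vanishes on an open set, and
hence identically. Every design with four settings is singular, and $k^*=5$ by
Theorem~\ref{thm:main}.
\hfill$\Box$
\end{example}

The cancellation comes from the symmetry of the matrix $(w_iw_j)$, the
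mechanism behind the classical secant defect of the quadratic Veronese
variety. It can be arranged for any number of categories.

\begin{theorem}\label{thm:sharp}
Let $J\ge3$, $r=J-1$, and let $M\ge2^{r+2}$ be an integer. Put
$\sigma_j=2^r+2^j$ for $j=1,\ldots,r$. Consider the model with one factor in
which $\bh_j$ consists of the powers $x^a$ with
\[
a\in\{\sigma_j,\sigma_j+1,\ldots,\sigma_j+M\}\setminus
\{\sigma_j+\sigma_l:l\ne j\},
\]
and $\bh_c$ consists of the powers $x^{\sigma_j+\sigma_l}$ with $j<l$. On any
design space with nonempty interior,
\[
k^*=M+1=\kappa+\frac{J-2}{2}.
\]
\end{theorem}

The absence of intercepts is not essential. The term $x^{\sigma_1+M}$ belongs
to every $\bh_j$ with $j<J$. For $x>0$, dividing all terms by it gives each
category an intercept and changes neither $k^*$ nor $\kappa$.

\section{Discussion}\label{sec:discussion}

Design algorithms often search over a grid. Suppose that the terms are
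polynomials of degree at most $e$ in each factor. A $p\times p$ minor of $\bH$
then has degree at most $(J-1)e$ in each coordinate of each setting. If the
minor is not identically zero, it cannot vanish throughout a product grid with
more than $(J-1)e$ levels per factor. Every such grid in $\mathcal X$ therefore
contains a nonsingular design with $k^*$ settings. For coarser grids, such as
two-level factorials, we claim only the lower bound.

The exact value of $k^*$ also bears on allocation. If $p=(J-1)k^*$, then $\bH$
is square for a minimally supported design, and
$|\mathbf F|\propto(\prod_i n_i)^{J-1}$. The uniform allocation is then
D-optimal on every minimal support. Bu et al.\ (2020) used this argument for
non-proportional odds models with equal $p_j$. Theorem~\ref{thm:exact}
identifies {\it ppo} models to which it applies, including Model~I of
Example~\ref{ex:three} with $t$ even.

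The logit link enters our proofs only through Lemma~\ref{lem:criterion}. The
theorems thus hold for any link under which positive definiteness is
equivalent to full row rank of the same matrix $\bH$; see Wang et al.\ (2025)
for other links.

For $J\ge4$ we have no general rule that selects $k^*$ within the range
\eqref{eq:refined}. In particular, we do not know whether
$k^*=\lceil\kappa\rceil$ whenever each $\bh_j$ with $j<J$ contains all the
divisors of its monomials. For a given model, Theorem~\ref{thm:main} leaves at
most $\lfloor J/2\rfloor$ candidates, and each can be decided with probability
one from the rank of $\bH$ at a random design.

\appendix
\section{Appendix: Proofs}

We repeatedly use a standard fact. A real analytic matrix function on a
connected open set attains its maximal rank on an open subset whose complement
has measure zero. On that subset its null space varies smoothly.

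\subsection{Proof of Theorem~\ref{thm:main}}

Let $\nu_m=\min_{\xi\in\Omega^m}\dim K(\xi)$, with $\nu_0=p$. Call a tuple of
points {\it general} if, for every $m$, each of its subtuples $\xi$ of length
$m$ has $\dim K(\xi)=\nu_m$. The general tuples of a given length form an open
set of full measure. Since $\mathcal X$ has nonempty interior, $k^*$ is the
least $m$ with $\nu_m=0$. The last assertion of the theorem follows.

If $\rho(T)\le q$, then $\dim(T\cap K(\xi))\ge\dim T-mq$ for all
$\xi\in\Omega^m$. This proves the lower bound.

For the upper bound put $\Delta_m=\nu_{m-1}-\nu_m$. If $(\xi,\bx)$ is general
and $\xi$ has length $m$, then
\begin{equation}\label{eq:increment}
\Delta_{m+1}=\dim\bX(\bx)K(\xi).
\end{equation}
As $K(\xi)$ shrinks when points are added,
$J-1\ge\Delta_1\ge\Delta_2\ge\cdots\ge\Delta_{k^*}\ge1$.

\begin{lemma}\label{lem:stationary}
Suppose that $m=0$ or $\Delta_{m+1}=\Delta_{m+2}$, and put $q=\Delta_{m+1}$.
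Let $T$ be the sum of the spaces $K(\xi)$ over all general $\xi\in\Omega^m$.
Then $\rho(T)=q$ and $\dim T\ge\nu_m+mq$.
\end{lemma}

\begin{proof}
For $m=0$ we have $T=V$, and the claim follows from \eqref{eq:increment}. Let
$m\ge1$. If $(\xi,\by,\bx)$ is general with $\xi\in\Omega^m$, then
$\bX(\bx)K(\xi,\by)\subseteq\bX(\bx)K(\xi)$. Both spaces have dimension $q$,
so they are equal. The space $K(\xi,\by)$ does not depend on the order of the
points. Hence $\bX(\bx)K(\xi)$ is unchanged when one point of $\xi$ is
replaced by $\by$.

Choose general $\xi_1,\ldots,\xi_R\in\Omega^m$ with $T=\sum_lK(\xi_l)$. After
a small perturbation of the $\xi_l$, these spaces still lie in $T$ and still
span it. We may therefore assume that $(\xi_1,\ldots,\xi_R,\bx)$ is general
for some $\bx$ with $\dim\bX(\bx)T=\rho(T)$. Replacing points one at a time
shows that all the spaces $\bX(\bx)K(\xi_l)$ coincide. Thus
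$\bX(\bx)T=\bX(\bx)K(\xi_1)$, and $\rho(T)=q$.

Now let $(\bx_1,\ldots,\bx_{m+1})$ be general, and let $\xi^{(i)}$ be this
tuple without $\bx_i$. For $i\le m$, the space
$T\cap K(\bx_1,\ldots,\bx_{i-1})$ contains $K(\xi^{(i)})$, on which
$\bX(\bx_i)$ has rank $q$. So, starting from $T$, each of
$\bx_1,\ldots,\bx_m$ in turn lowers the dimension by at least $q$. What
remains is $K(\bx_1,\ldots,\bx_m)$, of dimension $\nu_m$.
\end{proof}

Let $m$ be the largest element of $\{1,\ldots,k^*-2\}$ with
$\Delta_{m+1}=\Delta_{m+2}$, and let $m=0$ if there is none. Put
$q=\Delta_{m+1}$, so that $1\le q\le J-1$. The numbers
$\Delta_{m+2},\ldots,\Delta_{k^*}$ are distinct elements of $\{1,\ldots,q\}$.
By Lemma~\ref{lem:stationary},
\[
N_q\ \ge\ mq+\sum_{i=m+1}^{k^*}\Delta_i
\ =\ k^*q-\sum_{i=m+2}^{k^*}(q-\Delta_i)
\ \ge\ k^*q-\frac{q(q-1)}2 .
\]
Dividing by $q$ gives the upper bound.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:formula}}

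The vector $\bX(\bx)\bff$ is the image of $\bff(\bx)\in\R^J$ under a fixed
linear map whose null space is spanned by $\mathbf 1=(1,\ldots,1)^T$.

Given a partition $\mathcal P$ with $q+1$ blocks, let $T$ consist of the
$\bff\in V$ whose components are equal within each block. Then
$\dim T=\sum_Bp_B$. The values $\bff(\bx)$ lie in a space of dimension $q+1$
that contains $\mathbf 1$, so $\rho(T)\le q$. Hence $N_q\ge\sum_Bp_B$.

Conversely, let $\rho(T)\le q$. Write $\bff\in T$ as
$\sum_ag_a\mathbf u_a$ with $\mathbf u_a\in\R^J$, and define
\[
L_a=\{\mathbf u_a:\ \bff\in T,\ \mathbf u_b=\mathbf 0\text{ for all }b>a\}.
\]
Then $\dim T=\sum_a\dim L_a$, and the $j$th coordinate vanishes on $L_a$
whenever $a\notin A_j$. For $\bff$ as in the definition of $L_a$,
\eqref{eq:ordered} gives $\bff(\bz_t)/g_a(\bz_t)\to\mathbf u_a$. If $q+1$
vectors from $\bigcup_aL_a$ were linearly independent together with
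$\mathbf 1$, we would therefore have $\dim\bX(\bz_t)T\ge q+1$ for large $t$.
Consequently, some subspace $L\subseteq\R^J$ of dimension $q+1$ contains
$\mathbf 1$ and all the $L_a$.

Let $\ell_1,\ldots,\ell_J$ be the coordinate functionals restricted to $L$.
They span the dual of $L$, and none is zero because $\mathbf 1\in L$. Choose a
basis $\ell_{j_0},\ldots,\ell_{j_q}$ among them. Put $j$ in the block $B_i$ if
$i$ is the least index with
$\ell_j\in\operatorname{span}(\ell_{j_0},\ldots,\ell_{j_i})$. This defines a
partition into $q+1$ nonempty blocks, and functionals taken from distinct
blocks are linearly independent.

Each block $B_i$ with $a\notin A_{B_i}$ supplies a functional that vanishes on
$L_a$. Thus $\dim L_a\le\#\{i:a\in A_{B_i}\}$. Summing over $a$ gives
$\dim T\le\sum_ip_{B_i}$.\hfill$\Box$

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:simple}}

For $\xi\in\Omega^m$, write $\bv_a=(g_a(\bx_1),\ldots,g_a(\bx_m))^T$. Let
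$\Lambda(A)$ be the orthogonal complement of $\{\bv_a:a\in A\}$ in $\R^m$.
Since the terms are linearly independent, $\dim\Lambda(A)=m-|A|$ for almost
all $\xi$ when $|A|\le m$. In the next lemma a term may belong to all the
lists.

\begin{lemma}\label{lem:rank}
Let $A_1,\ldots,A_s$ be lists of analytic terms satisfying \eqref{eq:ordered},
and let $m\ge\max_j|A_j|$. Suppose that every term satisfies {\rm(a)},
{\rm(b)} or {\rm(c)} of Theorem~\ref{thm:exact} with respect to these lists.
Put $\delta(B)=m-|A_B|$. Then, for almost all $\xi\in\Omega^m$,
\[
\dim\sum_{j=1}^s\Lambda(A_j)\ \ge\
D:=\min_{\mathcal P}\sum_{B\in\mathcal P}\delta(B),
\]
where $\mathcal P$ runs over all partitions of $[s]=\{1,\ldots,s\}$, including
the one with a single block.
\end{lemma}

\begin{proof}
Write $\delta_j=m-|A_j|$. Call a term {\it exceptional} if it satisfies
neither (a) nor (b). We use induction on the sum of $m$, $s$ and the number of
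exceptional terms, over all systems of terms in any number of factors. The
cases $s=1$ and $m=0$ are clear, so let $s\ge2$.

Each of (a), (b) and (c) is preserved when lists are dropped, or when several
lists are replaced by their intersection. For (b), note that if $A_B$ omits
$a$ and contains a larger index, then so does some $A_j$ with $j\in B$.

\smallskip
{\it Step 1: Reduction to linear independence.}
We first merge tight subfamilies, as is usual for Hall-type conditions; compare
Brakensiek et al.\ (2023). Suppose that for some $B$ with $1<|B|<s$, the
one-block partition is a minimizer for the subfamily $(A_j)_{j\in B}$. By
induction, the subspace $\sum_{j\in B}\Lambda(A_j)$ of $\Lambda(A_B)$ is all of
$\Lambda(A_B)$ for almost all $\xi$. Replace this subfamily by the single list
$A_B$. The minimum $D$ does not decrease, and induction finishes the proof.

Otherwise, every block of size strictly between $1$ and $s$ can be split with
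a strict gain. Hence
\begin{equation}\label{eq:strict}
\sum_{j\in B}\delta_j\le\delta(B)-1\qquad\text{for }1<|B|<s,
\end{equation}
and $D=\min\{\sum_j\delta_j,\ \delta([s])\}$.

If $\sum_j\delta_j>\delta([s])$, introduce a new factor $u\in\R$ and add the
term $u$ to one list with $\delta_j>0$. Extend $\bz_t$ by $u_t=g_1(\bz_t)/t$,
so that the new term is the lowest. It satisfies (a). The conditions on the
old terms, the inequalities \eqref{eq:strict} and the value of $D$ are all
retained, while the spaces $\Lambda(A_j)$ can only shrink. By Fubini's theorem
it suffices to treat the enlarged lists. Repeating this, we may assume that
\begin{equation}\label{eq:total}
D=\sum_{j=1}^s\delta_j\le\delta([s]).
\end{equation}

It remains to show that the spaces $\Lambda(A_j)$ are linearly independent for
almost all $\xi$. Every proper subfamily of them is independent, by
\eqref{eq:strict} and induction. So we may assume that all $\delta_j\ge1$.
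Then \eqref{eq:total} gives $1\le|A_j|\le m-1$ for every $j$.

\smallskip
{\it Step 2: Some term $a$ is exceptional.}
Then some list $A_l$ omits $a$, and $g_a$ depends on a factor $x_k$ that
enters no other term. Consider the linear system
\begin{equation}\label{eq:system}
\by=\sum_{b\in A_j}c_{jb}\bv_b,\qquad j=1,\ldots,s,
\end{equation}
in the unknowns $\by$ and $c_{jb}$, and put $c_{ja}=0$ if $a\notin A_j$. For
almost all $\xi$, this system has maximal rank and
$\partial g_a/\partial x_k\ne0$ at every $\bx_i$. We may also require that
$\dim\Lambda(A_j)=\delta_j$ for all $j$, and that the conclusions of the
induction hypothesis hold at $\xi$. Suppose that at such a $\xi$ there is a
nontrivial relation $\sum_j\bl_j=\mathbf 0$ with $\bl_j\in\Lambda(A_j)$. Since
proper subfamilies are independent, every $\bl_j$ is nonzero.

Any solution of \eqref{eq:system} extends smoothly as the coordinate $x_{ik}$
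varies. Differentiation gives
\[
\dot\by=\sum_{b\in A_j}\dot c_{jb}\bv_b
+c_{ja}\frac{\partial g_a}{\partial x_k}(\bx_i)\,\mathbf e_i ,
\]
where $\mathbf e_i$ is the $i$th unit vector. Take the inner product with
$\bl_j$ and sum over $j$. The result is that the $i$th coordinate of
$\sum_jc_{ja}\bl_j$ vanishes. This holds for every $i$, so
$\sum_jc_{ja}\bl_j=\mathbf 0$. As $c_{la}=0$, this relation involves a proper
subfamily, and hence all $c_{ja}=0$.

The vectors $\by$ occurring in solutions of \eqref{eq:system} form the
orthogonal complement of $\sum_j\Lambda(A_j)$. Deleting $a$ from all the lists
therefore leaves that sum unchanged. The deletion preserves (a)--(c), reduces
the number of exceptional terms, and does not decrease $D$. By induction,
$\dim\sum_j\Lambda(A_j)\ge\sum_j\delta_j$, which contradicts the assumed
relation.

\smallskip
{\it Step 3: No term is exceptional.}
Let $\tau_j=\max A_j$, $A_j'=A_j\setminus\{\tau_j\}$, $a=\min_j\tau_j$ and
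$C=\{j:\tau_j=a\}$. Any list that omits $a$ contains a larger index. Since $a$
satisfies (a) or (b), one of the following cases occurs:
\begin{itemize}
\item[(1)] exactly one list, $A_l$, contains $a$;
\item[(2)] case (1) fails, and exactly one list, $A_l$, omits $a$;
\item[(3)] every list contains $a$.
\end{itemize}
In cases (1) and (2), put $A_l''=A_l'\cup\{a\}$ and $A_j''=A_j'$ for $j\ne l$.
In case (3), put $A_j''=A_j'$ for all $j$. We will apply the induction
hypothesis to these lists with $m-1$ points.

First, they have no exceptional term. All elements of $A_j''$ are at most
$\tau_j$. So if $A_j''$ omits $b$ and contains a larger index, then
$\tau_j>b$ and $b\notin A_j$. Thus (b) is preserved. The only term that can
enter a new list is $a$ in case (2), and there it satisfies (b).

Second, put $\delta''(B)=m-1-|A_B''|$. Then $\delta_j''=\delta_j$, except that
$\delta_l''=\delta_l-1\ge0$ in cases (1) and (2). We claim that
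\begin{equation}\label{eq:new}
\sum_{j\in B}\delta_j''\le\delta''(B)\qquad\text{for every nonempty }B\subseteq[s].
\end{equation}
Let $1<|B|<s$. If $A_B''\subseteq A_B$, then $\delta''(B)\ge\delta(B)-1$, and
\eqref{eq:strict} applies. Otherwise we are in case (2) with $l\in B$. Then
$\delta''(B)\ge\delta(B)-2$ and the left side has dropped by one, so
\eqref{eq:strict} applies again. Now let $B=[s]$. In cases (1) and (2) we have
$A_{[s]}''\subseteq A_{[s]}$; in case (2) this is because $a\notin A_j''$ for
$j\in C$. The left side has dropped by one, so \eqref{eq:total} applies. In
case (3), $A_{[s]}''\subseteq A_{[s]}\setminus\{a\}$ and $a\in A_{[s]}$, so
$\delta''([s])\ge\delta([s])$. This proves \eqref{eq:new}.

By \eqref{eq:new} and induction, there is $\xi'\in\Omega^{m-1}$ at which the
spaces $\Lambda'(A_j'')\subseteq\R^{m-1}$ are independent. Here $\Lambda'$ and
$\bv_b'$ are formed from $\xi'$. We claim that the spaces $\Lambda(A_j)$ are
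independent at $(\xi',\bz_t)$ for some $t$.

If not, then for each $t$ there are vectors
$(\bl_j(t),\varepsilon_j(t))\in\R^{m-1}\times\R$ in $\Lambda(A_j)$ that sum to
zero and satisfy
\[
\sum_j\bigl(\|\bl_j(t)\|+|\varepsilon_j(t)\,g_{\tau_j}(\bz_t)|\bigr)=1.
\]
Along a subsequence, $\bl_j(t)\to\bl_j$ and
$\varepsilon_j(t)g_{\tau_j}(\bz_t)\to\alpha_j$. Pass to the limit in
$\bl_j(t)^T\bv_b'+\varepsilon_j(t)g_b(\bz_t)=0$ for $b\in A_j$. By
\eqref{eq:ordered},
\[
\bl_j\in\Lambda'(A_j'),\qquad \alpha_j=-\bl_j^T\bv_{\tau_j}'.
\]
In particular, the $\bl_j$ are not all zero. They also sum to zero. The
identity $g_a(\bz_t)\sum_j\varepsilon_j(t)=0$ gives $\sum_{j\in C}\alpha_j=0$
in the limit, that is,
\begin{equation}\label{eq:extra}
\sum_{j\in C}\bl_j^T\bv_a'=0 .
\end{equation}
In case (1), $C=\{l\}$, so $\bl_l^T\bv_a'=0$. In case (2), every
$j\notin C\cup\{l\}$ has $a\in A_j'$ and hence $\bl_j^T\bv_a'=0$. Together
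with \eqref{eq:extra} and $\sum_j\bl_j=\mathbf 0$, this again gives
$\bl_l^T\bv_a'=0$. So in all three cases $\bl_j\in\Lambda'(A_j'')$ for every
$j$, contrary to the choice of $\xi'$.

Independence of the $\Lambda(A_j)$ means that a homogeneous linear system with
coefficients analytic in $\xi$ has only the zero solution. It holds at one
point of $\Omega^m$, and therefore at almost every point.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:exact}:}
Let $m=\lceil\kappa\rceil$. Then $m\ge N_1\ge p_j$ for $j=1,\ldots,J$. By
Theorem~\ref{thm:formula}, a partition with $q+1\ge2$ blocks has
$\sum_B(m-p_B)\ge(q+1)m-N_q\ge m$. The one-block partition has value $m$, by
(A2). Lemma~\ref{lem:rank} gives $\sum_j\Lambda(A_j)=\R^m$ for almost all
$\xi$, which means that $\bigcap_j\mathcal M(\bH_j^T)=\{0\}$. For almost all
$\xi$, each $\bH_j$ also has rank $p_j$. Hence $k^*\le m$ by
Lemma~\ref{lem:criterion}, and Theorem~\ref{thm:main} gives the reverse
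inequality.\hfill$\Box$

\medskip\noindent{\bf Proof of Corollary~\ref{cor:simple}:}
Every term satisfies (a) or (b), so $k^*=\lceil\kappa\rceil$. Let $u_j$ be the
number of terms that occur only in $A_j$. Then
$k_{\min}=p_H+\max_{j\le J}u_j$. In a partition with $q+1$ blocks, the terms
shared by $\bh_1,\ldots,\bh_{J-1}$ contribute $qp_H$ to $\sum_Bp_B$. The other
terms contribute only through singleton blocks. If some block is not a
singleton, there are at most $q$ singletons, and so
$\sum_Bp_B\le qk_{\min}$. The partition into singletons has sum $p$. Since
$\kappa\ge k_{\min}$, we obtain $\kappa=\max\{k_{\min},p/(J-1)\}$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:sharp}}

Identify each term with its exponent, and let
$I_j=\{\sigma_j,\ldots,\sigma_j+M\}$. The $\binom r2$ sums $\sigma_j+\sigma_l$
with $j<l$ are distinct. They lie strictly between $\sigma_r=2^{r+1}$ and
$2^{r+2}$, so they belong to every $I_j$. Each of them is missing from two of
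the lists $A_1,\ldots,A_r$. Thus (A2) holds.

We first compute $\kappa$ from Theorem~\ref{thm:formula}. Take a partition in
which $B_0$ contains $J$ and the other blocks are $B_1,\ldots,B_q$. Put
$b_i=|B_i|$ and $b=b_1+\cdots+b_q\le r$. The set $A_{B_0}$ consists of the
sums indexed by pairs disjoint from $B_0$. For $i\ge1$, the set $A_{B_i}$
omits the sums indexed by pairs that meet $B_i$. Hence
\[
p_{B_0}=\binom b2=\sum_{i=1}^q\left\{\binom{b_i}2+\frac{b_i(b-b_i)}2\right\},
\qquad
p_{B_i}\le M+1-\binom{b_i}2-b_i(r-b_i).
\]
If every $b_i<r$, then $b_i(r-b_i)\ge r-1$, and
\[
\sum_{i=0}^qp_{B_i}\ \le\ \sum_{i=1}^q\left\{M+1-\frac{b_i(r-b_i)}2\right\}
\ \le\ q\left(M+1-\frac{r-1}2\right).
\]
Otherwise $q=1$ and $b_1=r$. In that case
$p_{B_0}+p_{B_1}=|\bigcap_jI_j|=M+1-(\sigma_r-\sigma_1)$, and the same final
bound holds. The partition into singletons attains the bound, since
$p=r(M+1)-\binom r2$. Therefore $\kappa=M+1-(J-2)/2$, and $k^*\le M+1$ by
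Theorem~\ref{thm:main}.

For the reverse inequality take $\Omega=\R$, and let $\xi$ consist of any $M$
positive numbers $x_1,\ldots,x_M$. All coefficients of
$w(x)=\prod_i(x-x_i)=\sum_{a=0}^Mw_ax^a$ are nonzero. Define
\[
f_J=-\sum_{j<l}w_{\sigma_j}w_{\sigma_l}\,x^{\sigma_j+\sigma_l},
\qquad
f_j=f_J+w_{\sigma_j}x^{\sigma_j}w(x),\quad j=1,\ldots,r.
\]
All exponents of $f_j$ lie in $I_j$. For $l\ne j$, its coefficient at
$x^{\sigma_j+\sigma_l}$ is
$-w_{\sigma_j}w_{\sigma_l}+w_{\sigma_j}w_{\sigma_l}=0$. Thus $\bff$ is a
nonzero element of $V$, and it lies in $K(\xi)$ because $w$ vanishes on $\xi$.
So $K(\xi)\ne\{0\}$ on a nonempty open subset of $\R^M$, and hence for every
$\xi\in\R^M$. By Lemma~\ref{lem:criterion}, $k^*\ge M+1$.\hfill$\Box$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}

\item \AA dlandsvik, B. (1987). Joins and higher secant varieties.
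{\it Mathematica Scandinavica} {\bf 61}, 213--222.

\item Ai, M., Ye, Z. and Yu, J. (2023). Locally D-optimal designs for
hierarchical response experiments. {\it Statistica Sinica} {\bf 33}, 381--399.

\item Blomenhofer, A. T. and Casarotti, A. (2023). Nondefectivity of invariant
secant varieties. arXiv:2312.12335.

\item Brakensiek, J., Gopi, S. and Makam, V. (2023). Generic Reed--Solomon
codes achieve list-decoding capacity. {\it Proceedings of STOC 2023}.
arXiv:2206.05256.

\item Bu, X., Majumdar, D. and Yang, J. (2020). D-optimal designs for
multinomial logistic models. {\it Annals of Statistics} {\bf 48}, 983--1000.
arXiv:1707.03063, whose numbering we follow.

\item Chen, Y. and Zhang, Z. (2025). Explicit folded Reed--Solomon and
multiplicity codes achieve relaxed generalized Singleton bounds.
{\it Proceedings of STOC 2025}. arXiv:2408.15925.

\item Dang, H., Yu, J. and Sun, F. (to appear). D-optimal designs for ordinal
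response experiments. {\it Statistica Sinica}. doi:10.5705/ss.202025.0075.

\item Huang, Y., Li, K., Mandal, A. and Yang, J. (2024). ForLion: a new
algorithm for D-optimal designs under general parametric statistical models
with mixed factors. arXiv:2309.09367.

\item Lov\'asz, L. (1977). Flats in matroids and geometric graphs. In
{\it Combinatorial Surveys}, 45--86. Academic Press, London.

\item Nenashev, G. (2017). A note on Fr\"oberg's conjecture for forms of equal
degrees. {\it Comptes Rendus Math\'ematique} {\bf 355}, 272--276.

\item Wang, T., Tong, L. and Yang, J. (2025). Multinomial link models.
arXiv:2312.16260.

\item Yang, J., Tong, L. and Mandal, A. (2017). D-optimal designs with ordered
categorical data. {\it Statistica Sinica} {\bf 27}, 1879--1902.

\item Zocchi, S. S. and Atkinson, A. C. (1999). Optimum experimental designs
for multinomial logistic models. {\it Biometrics} {\bf 55}, 437--444.

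\end{list}

\end{document}
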